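# A sharp Cornfield-type condition for the Patient Weighted While-Alive Estimand

Claude

*Autonomous unpublished manuscript*

## Abstract

In trials with recurrent events terminated by death, the patient weighted while-alive estimand is the mean of a transformation of each patient's number of events per time alive. The transformation is left to the analyst, and different choices can favour different arms. We ask when all increasing transformations, and hence all quantiles, agree. We work in a multi-state model with arbitrary frailty, in which events may raise the risk of further events and of death. Under shape conditions on the baseline hazards, we prove that if treatment divides the event intensity by at least $\Gamma$ and changes the death intensity by at most a factor $\Gamma$ in either direction, then the individual event rate is stochastically smaller under treatment in every time window. The effects may depend on time and on the patient's whole history. For proportional effects and constant baseline hazards the condition is also necessary, in every population satisfying a moment condition. No other individual-level outcome that adjusts for time alive tolerates a larger effect on mortality. For constant rates and a fixed window, a life-prolonging treatment is favoured by every transformation exactly when it does not raise the cumulative incidence of the first event.

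## 1 Introduction

Trials in chronic diseases often record repeated events, such as hospitalizations, in patients who may die during follow-up. A comparison of event counts then penalizes the arm with longer survival. While-alive estimands address this by relating the count to the time lived (Schmidli et al., 2023). The *Exposure-Weighted While-Alive* (EWWA) estimand divides the mean count by the restricted mean survival time (Mao, 2023; Fang et al., 2026). The *Patient Weighted While-Alive* (PWWA) estimand forms the ratio within each patient.

Ragni et al. (2026) developed efficient estimation of the PWWA estimand. Since the individual ratio is skewed, they allow a general transformation $g$. They use the cube root in their simulations and the identity in their applications, and they suggest quantiles as a further option.

These choices can disagree. Suppose that both hazards are constant, with an event rate equal to 0.9 times the death rate, and that treatment multiplies them by 0.9 and 0.72. The mean ratio falls by 10%. However, the probability of ever having an event rises from 0.47 to 0.53. In a long window the median ratio is therefore zero under control and positive under treatment.

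It is known that while-alive contrasts mix effects on events with effects on death. Janvin et al. (2024) discuss this from a causal viewpoint. Wei et al. (2023) compute the EWWA estimand in a gamma frailty model. Huang et al. (2026) show by simulation that, with time-varying event rates, a survival difference can create or hide an EWWA difference. We know of no earlier result that says how large a mortality effect must be to reverse a PWWA comparison.

In this paper we determine that size. For log hazard ratios $\beta_1$ for events and $\beta_d$ for death, and constant baseline hazards, no increasing $g$ and no window favours control if and only if

$$
\beta_1+|\beta_d|\le 0. \tag{1}
$$

The condition involves neither the event and death rates, nor the frailty distribution, nor the strength with which events raise later risks. Its sufficiency extends to time-varying baselines and to history-dependent treatment effects.

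The result has the form of the inequality of Cornfield et al. (1959) for confounding: a competing explanation must be at least as strong as the effect it is to overturn. Bounding an otherwise arbitrary ratio by a factor $\Gamma$ is borrowed from sensitivity analysis (Rosenbaum, 2002). The difficulty here is that a treatment which shortens life reduces both the numerator and the denominator, so ordering the two separately says nothing about the ratio. A limiting case of our theorem is an inequality of Okamoto (1960) for sums of exponential variables.

Section 2 introduces the model. Section 3 gives the ordering theorem and its converse. Section 4 treats a fixed window and a fixed power transformation, and Section 5 considers other individual-level outcomes. Section 6 evaluates the conditions at the rates of the HF-Action trial, and Section 7 discusses their limits. Proofs are collected in the Appendix.

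## 2 The estimand and the multi-state model

Let $N(s)$ count the recurrent events and let $T_D$ be the time of death. For a window $[0,t]$, put

$$
R_t=\frac{N(t\wedge T_D)}{t\wedge T_D},\qquad \psi_t^a(g)=\mathbb E\{g(R_t^a)\},
$$

where $R_t^a$ is the potential outcome under control ($a=0$) or treatment ($a=1$). Censoring affects the estimation of these quantities but not their values, so it plays no role below.

We write $R_t^1\preceq R_t^0$ if $\mathbb P(R_t^1>y)\le\mathbb P(R_t^0>y)$ for all $y$. This is equivalent to $\psi_t^1(g)\le\psi_t^0(g)$ for every nondecreasing $g$, and to the ordering of all quantiles.

Let $\xi$ collect all baseline characteristics of a patient, observed or not. Its distribution is arbitrary. Given $\xi$, a control patient starts in state 0 and has the transition intensities

$$
k\to k+1:\quad \lambda_k\,\ell(s),\qquad\qquad k\to D:\quad \mu_k\,m(s),\qquad k=0,1,\dots \tag{2}
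$$

The baselines $\ell$ and $m$ are positive and locally integrable on $[0,\infty)$, with integrals $\Lambda(s)$ and $M(s)$. Every quantity in (2) may depend on $\xi$. For given $\gamma\in(0,1]$ and $\eta>0$, we use the following conditions.

- **(C1)** The sequences $\lambda_k$ and $\mu_k$ are positive and nondecreasing, and $\sum_k1/\lambda_k=\infty$.
- **(C2)** $M(s)/s^{\gamma}$ is nondecreasing.
- **(C3)** $M$ is a convex function of $\Lambda^{\eta}$.

Condition (C1) says that events are not protective, and it excludes explosion. With $\lambda_k$ and $\mu_k$ free of $k$, it covers the joint frailty models of Liu et al. (2004).

We call $\gamma=\eta=1$ the *standard case*. It holds whenever $\ell$ is nonincreasing and $m$ is nondecreasing. The exponents accommodate other shapes. For example, all Weibull baselines $\Lambda(s)=s^{\kappa_1}$ and $M(s)=s^{\kappa_d}$ are covered, with $\gamma=\kappa_d\wedge1$ and $\eta=\kappa_d/\kappa_1$.

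Treatment multiplies the two intensities in (2) by $p(s)$ and $c(s)$, respectively. These are nonnegative predictable processes, so they may depend on $\xi$, on time and on all earlier event times. We speak of *proportional effects* when $p=e^{\beta_1}$ and $c=e^{\beta_d}$ are constants common to all patients.

## 3 Ordering of the treatment arms

**Theorem 3.1.** *Assume (C1)–(C3). Suppose that for some $\Gamma\ge1$, which may depend on $\xi$,*

$$
p(s)=\Gamma^{-1},\qquad \Gamma^{-\eta}\le c(s)\le\Gamma^{\gamma}\qquad\text{for all }s.
$$

*Then $R_t^1\preceq R_t^0$ for every $t>0$. If $\eta\ge1$, the first requirement can be weakened to $p(s)\le\Gamma^{-1}$. For each choice of $\gamma$, $\eta$ and $\Gamma$, neither bound on $c$ can be relaxed.*

The ordering is proved in Appendix A and the sharpness in Appendix B.

*Remarks*

(i) In the standard case, a treatment that lowers the event intensity by at least 20% cannot be disfavoured by any increasing $g$, quantile or window, as long as its hazard ratio for death stays between 0.8 and 1.25. Early harm followed by late benefit is allowed.

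(ii) The theorem can also be read from the data to the intensities. In the standard case with proportional effects, two PWWA contrasts of opposite signs imply $|\beta_d|>|\beta_1|$. No frailty distribution has to be fitted to draw this conclusion.

(iii) Take constant rates, with $c=1/\Gamma$ before the first event and $c=\Gamma$ after it. Dividing the tail probabilities by the event rate and letting that rate tend to zero gives $E_1+E_2\preceq\Gamma E_1+E_2/\Gamma$, for independent standard exponential variables. This is a case of the inequality of Okamoto (1960); see also Bon and Păltănea (1999).

(iv) Condition (C1) cannot be dropped. The irreversible illness-death model violates it, because $\lambda_1=0$. With a constant death rate $\mu$ and $\lambda_0\to\infty$, we have $\mathbb P(R_t^1>y)\to1-e^{-c\mu/y}$ for $y>1/t$. Thus any $c>1$ can break the order in that model, however small $p>0$ is.

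### 3.1 Proportional effects

A bound can be sharp only because of a few extreme populations. The next result shows that here the same region is exact for each population separately.

**Theorem 3.2.** *Let $\Lambda(s)=s^{\kappa_1}$ and $M(s)=s^{\kappa_d}$ for all patients, with $\kappa_1>0$ and $\kappa_d\ge1$, and put $\eta=\kappa_d/\kappa_1$. Assume (C1), proportional effects, and that $Z=\sup_k(\lambda_k+\mu_k)$ has finite moments of all orders. Then $R_t^1\preceq R_t^0$ for every $t$ if and only if*

$$
\eta\beta_1\le\beta_d\le-\beta_1. \tag{3}
$$

*The opposite order holds for every $t$ if and only if both inequalities are reversed. In all remaining cases, for every sufficiently large $t$, there are two bounded nondecreasing transformations whose contrasts have strictly opposite signs.*

The proof is in Appendix B. The moment condition allows gamma and log-normal frailties. For constant baselines, (3) is (1).

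The two inequalities come from the two ends of the distribution of $R_t$. The left one controls the atom at zero: a large survival benefit lets more patients reach their first event. The right one controls the upper tail, which is produced by an early event followed quickly by death. Theorem 3.1 shows that these two conditions control everything in between.

## 4 A fixed window or a fixed transformation

Condition (1) covers all windows and all transformations at once. When either is fixed, a weaker condition can suffice. In this section each patient has a constant event rate $\lambda$ and a constant death rate $\mu$, both free of $k$, and effects are proportional. The cumulative incidence of the first event is

$$
F_t(\lambda,\mu)=\frac{\lambda}{\lambda+\mu}\{1-e^{-(\lambda+\mu)t}\}.
$$

**Theorem 4.1.** *Fix $t,\lambda,\mu>0$. Then $R_t^1\preceq R_t^0$ if and only if*

$$
F_t(p\lambda,c\mu)\le F_t(\lambda,\mu)\qquad\text{and}\qquad pc\le1.
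$$

*When $c\le1$, the first inequality alone is necessary and sufficient.*

Thus, for a life-prolonging treatment in a homogeneous population, agreement of all PWWA analyses reduces to a competing risks comparison of first events. In a heterogeneous population, it is sufficient that the inequalities hold for each patient.

**Proposition 4.2.** *Let $g(y)=y^b$ with $0<b<1$. Then $\psi_t^1(g)\le\psi_t^0(g)$ for all $t$ and all distributions of $(\lambda,\mu)$ if and only if $\beta_1\le\min\{0,(1-b)\beta_d\}$.*

Both results are proved in Appendix C.

*Remarks*

(i) For the cube root, a treatment that lowers both hazards can be disfavoured exactly when $|\beta_1|<\tfrac23|\beta_d|$.

(ii) The EWWA estimand here equals $\mathbb E\{\lambda w(\mu)\}/\mathbb E\{w(\mu)\}$, where $w(\mu)=(1-e^{-\mu t})/\mu$. Since $w(c\mu)/w(\mu)$ lies between 1 and $1/c$, treatment multiplies it by at most $e^{\beta_1+|\beta_d|}$. Under (1), it therefore cannot contradict any PWWA estimand.

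## 5 Other individual-level outcomes

One may ask whether some other summary of a patient's history tolerates larger mortality effects. Fix $t$. Let $h$ be a real measurable function of the event and death times observed in $[0,t]$ that is not almost surely constant in the constant-rate model.

Let $\mathcal D_h$ be the set of $(\beta_1,\beta_d)$ such that, for all $\lambda,\mu>0$, the outcome $h$ is stochastically smaller under the constant rates $(e^{\beta_1}\lambda,e^{\beta_d}\mu)$ than under $(\lambda,\mu)$.

We say that $h$ *adjusts for time alive* if there is a level $z$ with two properties. Survivors with exactly one event have $h\le z$ almost surely, and patients who die after exactly one event have $h>z$ with positive probability. The ratio $R_t$ satisfies this with $z=1/t$. The raw count does not.

**Theorem 5.1.** *Suppose that $\mathcal D_h$ contains three points with $\beta_1<0$, having $\beta_d<0$, $\beta_d=0$ and $\beta_d>0$, respectively. Then $\mathcal D_h\subseteq\{\beta_1\le\beta_d\}$. If $h$ also adjusts for time alive, then*

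$$
\mathcal D_h\subseteq\{\beta_1+|\beta_d|\le0\}=\mathcal D_{R_t}.
$$

The proof is in Appendix D. In particular, adding an offset to the denominator, or raising it to a positive power, cannot enlarge the region. The theorem also shows that an outcome which is ordered for all $\beta_1,\beta_d\le0$ cannot tolerate any increase in mortality.

## 6 Illustration with the HF-Action rates

Ragni et al. (2026) quote rates of about 0.78 hospitalizations and 0.07 deaths per year for the HF-Action trial, and an estimated hazard ratio for death of 0.72. For illustration only, we treat these as the true values in a homogeneous population. Theorem 4.1 then gives the largest rate ratio for hospitalization at which no increasing $g$ favours usual care.

| Window (years) | 1 | 3 | 3.9 | every window |
|---|---|---|---|---|
| Largest rate ratio (rounded) | 0.99 | 0.94 | 0.90 | 0.72 |

By Theorem 3.2, the last entry is unchanged by frailty or by dependence on the event count. For the cube root alone, Proposition 4.2 gives the threshold $0.72^{2/3}\approx0.80$, valid for every window and every distribution of constant rates.

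The simulations of Ragni et al. use $\beta_1=\beta_d=-0.3$, which lies exactly on the boundary of (1). If the death baseline is taken to be constant, Theorem 3.1 applies to a constant event baseline and to the decreasing one of their scenario (c), for all the frailties they consider. No increasing $g$ could then reverse the direction of the contrast. With constant baselines, any larger survival benefit would allow a reversal in a long enough window.

## 7 Discussion

We have determined when the direction of a PWWA comparison is independent of the transformation. With constant baselines and proportional effects, the effect on events must be at least as large as the effect on death, on the log scale. Inside this region, $g$ can be chosen for precision without affecting the direction of the contrast. Outside it, the choice of $g$ is part of the clinical question. It is then useful to report the tail probabilities of $R_t$, which are PWWA estimands with $g=\mathbb I(\cdot>y)$.

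The results have three main limits. First, the hazard ratios are conditional on $\xi$ and need not equal marginal hazard ratios, so $\Gamma$ should be treated as a sensitivity parameter. Second, the control arm is Markov given $\xi$, which excludes a transient rise in risk after each event. Third, (C3) excludes an upward jump of the event baseline against a constant death baseline, as in scenario (b) of Ragni et al. We do not know the exact regions in the last two situations.

## Appendix

### A Proof of the ordering in Theorem 3.1

Stochastic order is preserved by averaging over $\xi$. We therefore fix $\xi$, $t$ and $y>0$. The case $y=0$ follows by right-continuity.

Change time to $u=\Lambda(s)$, keeping the symbols $N$, $p$ and $c$. Put

$$
\tau=\Lambda(t),\qquad X=\Lambda(t\wedge T_D),\qquad u_k=\Lambda(k/y),\qquad I_k(u)=\mathbb I(u<u_k).
$$

Then $R_t>y$ if and only if $I_{N(X)}(X)=1$. Let $H=M\circ\Lambda^{-1}$, with right derivative $\rho$. The control intensities become $\lambda_k$ and $\mu_k\rho(u)$. By (C3), $u^{1-\eta}\rho(u)$ is nondecreasing and right-continuous.

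Let $K=\lfloor yt\rfloor+1$. A patient who reaches state $K$ within the window has $R_t>y$. Sums over states therefore run over $0\le k<K$.

**Step 1: a least favourable family.** For $x\ge0$, let $\mathbb P_x$ be the Markov law with event intensity $\alpha_k=e^{-x}\lambda_k$ and death intensity $r_k+q_k$, where

$$
r_k=e^{\gamma x}\mu_k\rho I_k,\qquad q_k=e^{-\eta x}\mu_k\rho(1-I_k).
$$

Mortality is thus raised while the running event rate exceeds $y$, and lowered otherwise. The law $\mathbb P_0$ is the control law. By (C1), both $r_k$ and $\nu_k=\alpha_k+r_k+q_k$ are nondecreasing in $k$.

Let $\pi_k(u)$ be the probability of being alive in state $k$ at time $u$. Let $v_k(u)$ be the conditional probability of $R_t>y$ from that position, so that $v_K\equiv1$. The Kolmogorov equations, valid almost everywhere, are

$$
\pi_k'=\alpha_{k-1}\pi_{k-1}-\nu_k\pi_k,\qquad
-v_k'=\alpha_k(v_{k+1}-v_k)+r_k(1-v_k)-q_kv_k, \tag{A1}
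$$

with $\pi_{-1}=0$ and $v_k(\tau)=I_k(\tau)$.

Suppose that functions $f_k$ are right-continuous and locally of bounded variation, with $f_K=0$. The forward equation and the product rule give

$$
-df_k=(\alpha_kf_{k+1}-\nu_kf_k)\,du+d\sigma_k\ \text{ for all }k
\quad\Longrightarrow\quad
-d\sum_k\pi_kf_k=\sum_k\pi_k\,d\sigma_k. \tag{A2}
$$

Differentiate the finite backward system in $x$, and apply (A2) to $\partial v_k/\partial x$. This yields

$$
\frac{d}{dx}\mathbb P_x(R_t>y)=-Q+\gamma Q_++\eta Q_-, \tag{A3}
$$

where

$$
Q=\sum_k\int_0^\tau\pi_k\alpha_k(v_{k+1}-v_k)\,du,
$$

$$
Q_+=\sum_k\int_0^\tau\pi_kr_k(1-v_k)\,du,\qquad Q_-=\sum_k\int_0^\tau\pi_kq_kv_k\,du.
$$

Steps 2–4 show that (A3) is nonpositive.

**Step 2: the term $Q_-$.** Set $f_k=\alpha_k(v_{k+1}-v_k)-q_kv_k$ and $f_K=0$. Then $-v_k'=f_k+r_k(1-v_k)$. Since $r_kq_k=0$,

$$
-df_k=\alpha_k\{f_{k+1}-f_k+r_{k+1}(1-v_{k+1})-r_k(1-v_k)\}\,du-q_kf_k\,du+v_k\,dq_k.
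$$

For the same reason, $\alpha_kr_k(1-v_k)=\alpha_kr_k(1-v_{k+1})+r_kf_k$. Hence the premise of (A2) holds with

$$
d\sigma_k=\alpha_k(r_{k+1}-r_k)(1-v_{k+1})\,du+v_k\,dq_k. \tag{A4}
$$

The terminal values are $f_k(\tau)=\alpha_k\{I_{k+1}(\tau)-I_k(\tau)\}\ge0$.

Let $\Phi=\sum_k\pi_kf_k$. Then $\int_0^\tau\Phi\,du=Q-Q_-$, $\Phi(\tau)\ge0$ and $\Phi\le\alpha_K$. Integration by parts and (A2) give

$$
\int_\varepsilon^\tau\Phi\,du\ge-\varepsilon\alpha_K+\sum_k\int_{(\varepsilon,\tau]}u\,\pi_k\,d\sigma_k.
$$

The function $u^{1-\eta}q_k(u)$ is nondecreasing, so $u\,dq_k\ge(\eta-1)q_k\,du$. Inserting (A4) and letting $\varepsilon\downarrow0$, we obtain

$$
Q-\eta Q_-\ge\sum_{k\ge1}\int_0^\tau u\,\alpha_{k-1}\pi_{k-1}(r_k-r_{k-1})(1-v_k)\,du. \tag{A5}
$$

**Step 3: deleting one event.** Integrating over unordered event times gives

$$
\pi_k(u)=\frac{\alpha_0\cdots\alpha_{k-1}}{k!}\int_{[0,u]^k}\exp\Big\{-\int_0^u\nu_{n(w)}(w)\,dw\Big\}\,dz_1\cdots dz_k,
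$$

where $n(w)=\#\{i:z_i\le w\}$. Deleting $z_k$ lowers $n(w)$ and therefore cannot decrease the integrand. Thus

$$
k\,\pi_k(u)\le u\,\alpha_{k-1}\pi_{k-1}(u).
$$

By the Markov property, $\pi_k(1-v_k)$ is the probability of being alive in state $k$ at $u$ and ending with $R_t\le y$. With the convention $r_{-1}=0$, inequality (A5) and the definition of $Q_+$ give

$$
Q-\eta Q_-\ge\mathbb E_x\Big[\mathbb I(R_t\le y)\int_0^XN(r_N-r_{N-1})\,du\Big], \tag{A6}
$$

$$
Q_+=\mathbb E_x\Big[\mathbb I(R_t\le y)\int_0^Xr_N\,du\Big]. \tag{A7}
$$

**Step 4: excursions above the level $y$.** Consider a path with $R_t\le y$. Almost surely no transition occurs at any $u_j$. The set $\{u\le X:u<u_{N(u)}\}$ is then a finite union of maximal intervals $[w,u_j)$, each with $j\ge1$ and $N(u_j)=j$. The integrands in (A6) and (A7) are nonnegative and vanish outside these intervals.

On one such interval $N\le j$, so its contribution to the integral in (A7) is at most

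$$
e^{\gamma x}\mu_j\{H(u_j)-H(w)\}.
$$

On its final part $[w\vee u_{j-1},u_j)$, we have $N=j$ and $r_{j-1}=0$. Its contribution to the integral in (A6) is therefore at least

$$
j\,e^{\gamma x}\mu_j\{H(u_j)-H(w\vee u_{j-1})\}.
$$

The second quantity is at least $\gamma$ times the first. This is immediate if $w\ge u_{j-1}$. Otherwise it follows from $H(u_j)=M(j/y)$ and (C2), which give

$$
j\{H(u_j)-H(u_{j-1})\}\ge j\{1-(1-1/j)^\gamma\}H(u_j)\ge\gamma H(u_j).
$$

Summing over the intervals proves $Q-\eta Q_-\ge\gamma Q_+$. By (A3), $\mathbb P_x(R_t>y)\le\mathbb P(R_t^0>y)$ for all $x\ge0$.

**Step 5: history-dependent effects.** We use the usual verification argument for controlled point processes (Brémaud, 1981). Take $x=\log\Gamma$. Along the path of a treated patient, let $V(u)=v_{N(u)}(u)$ before death, with $v_k=1$ for $k\ge K$, and let $V(u)=\mathbb I(R_t>y)$ afterwards. By (A1), the drift of this bounded process in state $k<K$ is

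$$
\{p(u)\lambda_k-\alpha_k\}(v_{k+1}-v_k)+\{c(u)\mu_k\rho-r_k-q_k\}(I_k-v_k).
$$

The second term is nonpositive. This follows from the upper bound on $c$ when $I_k=1$, and from the lower bound when $I_k=0$. The first term vanishes when $p=1/\Gamma$.

If $\eta\ge1$, then $q_k$ is nondecreasing, so $d\sigma_k\ge0$ in (A4). Variation of constants gives

$$
f_k(u)=e^{-\int_u^\tau\nu_k}f_k(\tau)+\int_{(u,\tau]}e^{-\int_u^w\nu_k}\{\alpha_kf_{k+1}(w)\,dw+d\sigma_k(w)\}.
$$

Downward induction from $f_K=0$ shows that $f_k\ge0$, and hence $v_{k+1}\ge v_k$. The first term of the drift is then nonpositive whenever $p\le1/\Gamma$.

In both cases $V$ is a supermartingale, and

$$
\mathbb P(R_t^1>y)=\mathbb E\,V(\tau)\le v_0(0)=\mathbb P_x(R_t>y)\le\mathbb P(R_t^0>y).\qquad\square
$$

### B Proof of Theorem 3.2 and of sharpness

Condition (3) implies $\beta_1\le0$, so it is sufficient by Appendix A with $\gamma=1$. The treated arm also has the form (2). Exchanging the arms therefore proves sufficiency for the opposite order.

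**The atom at zero.** Represent the two competing exits from state 0 by independent standard exponential variables $E_1$ and $E_2$. Then

$$
\lim_{t\to\infty}\mathbb P(R_t^a>0)=\mathbb P\Big\{\frac{\mu_0E_1^\eta}{\lambda_0^\eta E_2}<e^{a(\eta\beta_1-\beta_d)}\Big\}. \tag{B1}
$$

The random variable on the right has a strictly increasing distribution function on $(0,\infty)$.

**The upper tail.** We claim that, for fixed $t$,

$$
\lim_{y\to\infty}y^{\kappa_1+\kappa_d}\,\mathbb P(R_t^a>y)=\frac{\kappa_d}{\kappa_1+\kappa_d}\,e^{a(\beta_1+\beta_d)}\,\mathbb E(\lambda_0\mu_1). \tag{B2}
$$

It suffices to treat $a=0$. Given $\xi$, the probability of exactly one event followed by death before $1/y$ is at most $\lambda_0\mu_1\int_0^{1/y}\Lambda\,dM$, and it is asymptotic to this bound. By dominated convergence, these paths give the limit in (B2).

For the other paths, dominate $N$ by a process $\bar N$ that is Poisson given $\xi$, with mean function $Z\Lambda$. Their contribution is at most

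$$
\mathbb E\Big[Z\int_0^t\mathbb P\{\bar N(s)\ge2\vee ys\mid\xi\}\,dM(s)\Big]+\mathbb P\{\bar N(t)\ge yt\}.
$$

Choose an integer $j$ with $j(\kappa_1\wedge1)>\kappa_1+\kappa_d$, and let $y\ge j/t$. Since $\mathbb P\{\bar N(s)\ge2\mid\xi\}\le Z^2s^{2\kappa_1}$, the range $s\le j/y$ contributes $O(y^{-2\kappa_1-\kappa_d})$. For $j/y\le s\le t$, Markov's inequality for the $j$th factorial moment gives

$$
\mathbb P\{\bar N(s)\ge ys\mid\xi\}\le(jZs^{\kappa_1-1}/y)^j\le CZ^jy^{-j(\kappa_1\wedge1)},
$$

where $C$ does not depend on $s$, $y$ or $\xi$. All remainder terms are thus $o(y^{-\kappa_1-\kappa_d})$, which proves (B2).

**Conclusion.** By (B1), for large $t$ the contrast for $g=\mathbb I(\cdot>0)$ has the sign of $\eta\beta_1-\beta_d$, whenever this is nonzero. By (B2), for large $y$ the contrast for $g=\mathbb I(\cdot>y)$ has the sign of $\beta_1+\beta_d$, whenever this is nonzero. This proves both necessity statements and the last assertion of Theorem 3.2.

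**Sharpness in Theorem 3.1.** Let $p=1/\Gamma$ and let $c$ be constant. The baselines with $\kappa_d=1$ and $\kappa_1=1/\eta$ satisfy (C2) and (C3), and Theorem 3.2 shows that $c\ge\Gamma^{-\eta}$ is necessary.

For the upper bound, take $\kappa_d=\gamma$, $\kappa_1<\min(1,\gamma/\eta)$, $\lambda_k\equiv\lambda$ and $\mu_k\equiv1$. Conditions (C1)–(C3) hold. As $\lambda\to\infty$, the variable $R_t^a/\lambda$ converges in law to $p^a(t\wedge T_D^a)^{\kappa_1-1}$, and $T_D^1$ has the law of $c^{-1/\gamma}T_D^0$. Stochastic order passes to the limit. Comparing high quantiles gives $pc^{(1-\kappa_1)/\gamma}\le1$, and letting $\kappa_1\downarrow0$ gives $c\le\Gamma^\gamma$. $\square$

### C Proofs for Section 4

**Proof of Theorem 4.1.** Necessity follows from the level $y=0$ and from (B2). If $c\ge1$ and $pc\le1$, Theorem 3.1 applies. It remains to show that the first inequality suffices when $c\le1$.

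Fix $y>0$, and let $G(\lambda,\mu)$ be the probability of $R_t>y$. Put

$$
s_k=k/y,\qquad K=\lfloor yt\rfloor+1,\qquad \nu=\lambda+\mu,\qquad \pi_k(s)=e^{-\nu s}(\lambda s)^k/k!.
$$

With $\phi(s)=\mathbb P\{\mathrm{Poisson}(\lambda s)>ys\}$, we have

$$
G=\mathbb E\,\phi(t\wedge T_D)=\int_{(0,t]}e^{-\mu s}\,d\phi(s).
$$

On $(s_{k-1},s_k)$, both $s\phi'$ and $\lambda\,\partial_\lambda\phi$ equal $ke^{\mu s}\pi_k(s)$. At $s_k$, the function $\phi$ drops by $e^{\mu s_k}\pi_k(s_k)$. Differentiating the first expression for $G$ in $\lambda$ and the second in $\mu$ gives

$$
\lambda\,\partial_\lambda G=U+B,\qquad \mu\,\partial_\mu G=W-U.
$$

Here $B=K\pi_K(t)$, $U=\sum_{k=1}^KU_k$ and $W=\sum_{k=1}^{K-1}W_k$, with

$$
U_k=\mu\int_{s_{k-1}}^{s_k\wedge t}k\pi_k(s)\,ds,\qquad W_k=\mu s_k\pi_k(s_k).
$$

The same formulas hold for $y=0$, where $G=F_t$, $K=1$ and $W=0$. In that case $U/B$ equals

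$$
J=\mu\int_0^t(1-w/t)e^{\nu w}\,dw.
$$

As $\lambda$ increases, $F_t$ increases from 0 to 1 with positive derivative. Its level curves are therefore graphs over $\mu>0$, with $d\log\lambda/d\log\mu=J/(1+J)$. Along such a curve, for $y>0$,

$$
(1+J)\frac{dG}{d\log\mu}=JB+(1+J)W-U. \tag{C}
$$

We show that the right side is nonnegative.

If $\lambda\ge y$, the function $(\lambda s)^{\lfloor ys\rfloor}/\lfloor ys\rfloor!$ is nondecreasing, because each jump multiplies it by $\lambda/y$. Since $k\pi_k(s)=\lambda s\,\pi_{k-1}(s)$, the integrand of $U_k$ satisfies

$$
k\pi_k(s)\le(s/t)e^{\nu(t-s)}B.
$$

Hence $U\le JB$.

If $\lambda<y$, this bound still holds on the last interval, so $U_K\le JB$. For $k<K$,

$$
\frac{U_k}{W_k}=y\int_0^{1/y}(1-w/s_k)^ke^{\nu w}\,dw.
$$

Use $e^{\nu w}\le e^{\lambda w}+\mu we^{\nu w}$. The first term contributes at most 1, because $(1-w/s_k)^k\le e^{-yw}$. The second contributes at most $J$, because $yw\le1$ and $(1-w/s_k)^k\le1-w/t$. Thus $U_k\le(1+J)W_k$, and (C) is nonnegative in this case too.

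Now follow the level curve from $(\lambda,\mu)$ to the point $(\lambda^*,c\mu)$. Along it $G$ does not increase. The hypothesis gives $p\lambda\le\lambda^*$, and $G$ is increasing in its first argument. Therefore $G(p\lambda,c\mu)\le G(\lambda,\mu)$. $\square$

**Proof of Proposition 4.2.** Let $\Pi$ be a unit-rate Poisson process and put $\chi(x)=\mathbb E\{\Pi(x)^b\}$. The ratio $\chi(x)/x=\mathbb E[\{\Pi(x)+1\}^{b-1}]$ is nonincreasing, with limit 1 at zero. The ratio $\chi(x)/x^b$ is nondecreasing by Jensen's inequality, since $\mathbb E\{\Pi(x)/x\mid\Pi(x')\}=\Pi(x')/x'$ for $x<x'$. Hence $\chi(zx)\le\max(z,z^b)\chi(x)$ for all $z>0$.

Couple the death times by $T_D^1=T_D^0/c$. Put $X_a=t\wedge T_D^a$ and $z=X_1/X_0$, so that $z\le\max(1,1/c)$. Given the rates and the death times, the mean of $(R_t^a)^b$ is $X_a^{-b}\chi(p^a\lambda X_a)$. The ratio of the treated mean to the control mean is thus at most $\max(pz^{1-b},p^b)$. This is at most 1 when $p\le\min(1,c^{1-b})$.

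Conversely, take a homogeneous population and let $\lambda\to0$. Then

$$
\psi_t^1(g)/\psi_t^0(g)\to p\,\mathbb E(X_1^{1-b})/\mathbb E(X_0^{1-b}).
$$

This limit tends to $p$ as $t\to0$ and to $pc^{b-1}$ as $t\to\infty$. $\square$

### D Proof of Theorem 5.1

The laws with constant rates $\lambda,\mu>0$ are mutually absolutely continuous on $[0,t]$. Take any $z$ for which $G(\lambda,\mu)=\mathbb P_{\lambda,\mu}(h>z)$ lies strictly between 0 and 1. The laws are continuous in total variation, so $G$ is continuous on $[0,\infty)^2$. Each point of $\mathcal D_h$ gives

$$
G(p\lambda,c\mu)\le G(\lambda,\mu)\qquad\text{for all }\lambda,\mu\ge0. \tag{D}
$$

Iterating (D) at $\lambda=0$ with a point having $c<1$ gives $G(0,\mu)\ge G(0,0)$. Iterating backwards with a point having $c>1$ gives the reverse inequality. Thus $G(0,\mu)=G(0,0)$, and this value is 0 or 1.

If it were 1, the point with $p<1=c$ would give $G(\lambda,\mu)\ge G(p^n\lambda,\mu)\to1$, a contradiction. So $G(0,\mu)=0$, and event-free patients have $h\le z$ almost surely. It follows that $G(\lambda,\mu)\le F_t(\lambda,\mu)\le\lambda/\mu$. For any point of $\mathcal D_h$ and every $n$,

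$$
0<G(\lambda,\mu)\le G(p^{-n}\lambda,c^{-n}\mu)\le(c/p)^n\lambda/\mu.
$$

This forces $p\le c$.

If $h$ adjusts for time alive, use the level $z$ from that definition. Then $h>z$ requires, almost surely, either two events or one event followed by death. Hence $G(\lambda,\mu)\le(\lambda^2+\lambda\mu)t^2$, and (D) gives

$$
G(\lambda,\mu)/\lambda\le\{p^{-2n}\lambda+(pc)^{-n}\mu\}t^2.
$$

Histories with one event and death at time $s$ have density $\lambda\mu e^{-(\lambda+\mu)s}$, and a set of them with positive measure has $h>z$. The left side therefore has a positive lower limit as $\lambda\to0$. Letting first $\lambda\to0$ and then $n\to\infty$ forces $pc\le1$.

Finally, $\mathcal D_{R_t}$ contains the region (1) by Theorem 3.1, and so equals it. $\square$

## References

Bon, J.-L. and E. Păltănea (1999). Ordering properties of convolutions of exponential random variables. *Lifetime Data Analysis* 5, 185–192.

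Brémaud, P. (1981). *Point Processes and Queues: Martingale Dynamics*. Springer.

Cornfield, J., W. Haenszel, E. C. Hammond, A. M. Lilienfeld, M. B. Shimkin, and E. L. Wynder (1959). Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute* 22, 173–203.

Fang, X., D. Zhao, and F. Li (2026). Doubly robust estimation of while-alive estimands in individually-randomized and cluster-randomized trials. arXiv:2608.15969.

Huang, Y., L. Zhou, M. Zhang, and P. X. K. Song (2026). Model-assisted causal inference for the treatment effect on recurrent events in the presence of terminal events. arXiv:2601.01245.

Janvin, M., J. G. Young, P. C. Ryalen, and M. J. Stensrud (2024). Causal inference with recurrent and competing events. *Lifetime Data Analysis* 30, 59–118.

Liu, L., R. A. Wolfe, and X. Huang (2004). Shared frailty models for recurrent events and a terminal event. *Biometrics* 60, 747–756.

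Mao, L. (2023). Nonparametric inference of general while-alive estimands for recurrent events. *Biometrics* 79, 1749–1760.

Okamoto, M. (1960). An inequality for the weighted sum of $\chi^2$ variates. *Bulletin of Mathematical Statistics* 9, 69–70.

Ragni, A., T. Martinussen, and T. Scheike (2026). Nonparametric estimation of the patient-weighted while-alive estimand. *Biometrical Journal* 68, e70143. arXiv:2412.03246.

Rosenbaum, P. R. (2002). *Observational Studies* (2nd ed.). Springer.

Schmidli, H., J. H. Roger, and M. Akacha (2023). Estimands for recurrent event endpoints in the presence of a terminal event. *Statistics in Biopharmaceutical Research* 15, 238–248.

Wei, J., T. Mütze, A. Jahn-Eimermacher, and J. Roger (2023). Properties of two while-alive estimands for recurrent events and their potential estimators. *Statistics in Biopharmaceutical Research* 15, 257–267.
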